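# BEYOND THE PRODUCT OF ERRORS: A SHARP SMOOTHNESS THRESHOLD FOR ROOT-n ESTIMATION OF CONTINUOUS TREATMENT EFFECTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Root-$n$ inference on a continuous treatment effect is usually justified by bounding the product of two errors, one for the marginals to joint density ratio and one for the outcome regression. This paper shows that such a condition can be far from necessary. We consider bounded outcomes, and marginal densities and a density ratio that are bounded above and away from zero on cubes. The ratio and the regression may have different Hölder exponents in the treatment and in the covariates, and the marginal densities need no smoothness. We give an explicit index $s$ of the exponents such that uniform root-$n$ estimation of a smoothly weighted average of the dose-response curve is possible if $s>1/2$ and impossible if $s<1/2$. If the ratio has some smoothness in at least one argument, a single estimator, which uses only an upper bound on the exponents, is efficient whenever $s>1/2$. This region includes models in which neither the ratio nor the regression can be estimated uniformly consistently.

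## 1. Introduction

Weighting estimators of causal effects move the observed distribution to one in which the treatment is randomized. For a continuous treatment $T$ and covariates $X$, the weight that does this is the marginals to joint density ratio
$$r_0(t,x)=\frac{f_T(t)f_X(x)}{f_{TX}(t,x)}.$$
Matsushita, Otsu and Takahata (2023), hereafter MOT, estimate $r_0$ directly by the least squares method of Kanamori, Hido and Sugiyama (2009). They appeal to Vapnik's (1998) advice against solving intermediate problems that are harder than the target. For causal inference, however, $r_0$ is itself an intermediate object, and so is the regression $\mu(t,x)=E[Y|T=t,X=x]$. This paper asks how much must be learned about these two functions to estimate a causal effect at the root-$n$ rate.

The usual answer is a product condition. Suppose that $K$ basis functions approximate $r_0$ and $\mu$ with errors $K^{-\eta_1}$ and $K^{-\eta_2}$. Proposition 1 of MOT attains the efficiency bound of Ai *et al.* (2021) under conditions that require $\eta_1+\eta_2>1$. For binary treatments, higher-order influence functions reduce the requirement to $\eta_1+\eta_2>1/2$ (Robins *et al.*, 2008; Liu *et al.*, 2017), which is sharp for isotropic Hölder classes (Robins *et al.*, 2009). Zhang, Liu and Zhang (2026) extend higher-order estimators to general treatments, again under conditions on the sum of the two smoothness levels. When only the accuracy of two preliminary estimators is known, product bounds cannot in general be improved (Balakrishnan, Kennedy and Wasserman, 2023).

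A dose and a covariate are different kinds of variables, and a function need not be equally smooth in both. Our main contribution is to find the root-$n$ threshold in this situation, for Hölder classes with bounded outcomes and with marginal densities and a ratio bounded above and away from zero. The threshold is $s=1/2$ for an index $s\ge\eta_1+\eta_2$ defined in (2) below. For positive exponents the inequality is strict unless the exponents of the two functions are proportional.

The difference can be extreme. Let $T$ be scalar and let $X$ have dimension $d_X$. Suppose that $r_0$ is $a$-Hölder in $x$ and only bounded in $t$, while $\mu$ is $b$-Hölder in $t$ and only bounded in $x$. Then $\eta_1=\eta_2=0$, and neither function can be estimated uniformly consistently. Yet the minimax rate for the causal effect is
$$n^{-\min\{1/2,\;a/d_X,\;b\}+o(1)},$$
and efficient estimation is possible when $a>d_X/2$ and $b>1/2$.

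The explanation lies in the numerator of $r_0$. Under a product measure, a centered function that oscillates only in $t$ is orthogonal to one that oscillates only in $x$. Two large errors can therefore have a very small inner product. Our key lemma shows that the population version of the MOT estimator inherits the smoothness of the ratio in each argument separately, even when it approximates the ratio poorly. The cancellation thus survives weighting.

Several earlier ideas are related. The cancellation resembles compensated compactness (Murat, 1978). Collaborative double robustness (van der Laan and Gruber, 2010) shows that two incorrect nuisance models can together remove bias. Graham and Pinto (2022) need only conditional moments of the treatment when the response is linear in the dose. Bonvini and Kennedy (2022) allow different smoothness in the dose and the covariates and derive upper bounds for the curve at a point. To our knowledge, the threshold obtained here is new. Our estimator borrows the sparse grid combination technique of Griebel, Schneider and Zenger (1992) and the use of separate subsamples in Newey and Robins (2018). Its repeated residual corrections play the role of the higher-order terms in Liu *et al.* (2017).

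Section 2 gives the model, the estimator and the main theorems. Section 3 applies them to marginal structural models and to the example above. All proofs are in the Appendix.

## 2. Estimation under anisotropic smoothness

### 2.1. Setup

We observe $n$ independent copies of $(Y,Z)$, where $Z=(T,X)$. Divide $Z$ into $m\ge2$ blocks $Z_\ell\in[0,1]^{d_\ell}$, with $T=Z_1$ and $X=(Z_2,\ldots,Z_m)$. Let $f_\ell$ be the density of $Z_\ell$, and define
$$\rho(z)=\frac{f_1(z_1)\cdots f_m(z_m)}{f_{TX}(z)}.$$
The leading case is $m=2$, where $\rho=r_0$. Larger $m$ allows the smoothness to vary across covariates as well.

Let $m_0(t)=\int\mu(t,x)f_X(x)dx$. Under unconfoundedness this is the dose-response curve $E[Y(t)]$. Our object of interest is
$$\theta=\int\omega(t)m_0(t)f_T(t)dt,\tag{1}$$
where $\omega$ is known, infinitely differentiable on the closed cube, and nonzero almost everywhere. Any nonzero polynomial qualifies.

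For $\alpha\in[0,\infty)^m$, let $C^\alpha(B)$ consist of the measurable functions bounded by $B$ with the following property. For each $\ell$ with $\alpha_\ell>0$ and each value of the other blocks, the derivatives in $z_\ell$ up to order $\lceil\alpha_\ell\rceil-1$ are bounded by $B$, and those of that order are Hölder with exponent $\alpha_\ell-\lceil\alpha_\ell\rceil+1$ and constant $B$. An exponent $\alpha_\ell=0$ imposes no regularity in $z_\ell$. Fix $B\ge2$.

**Assumption.**

- **(i):** $|Y|\le B$, and $f_1,\ldots,f_m$ and $\rho$ take values in $[1/B,B]$.
- **(ii):** $\rho\in C^\alpha(B)$ and $\mu\in C^\beta(B)$.

Let $\mathcal P$ be the set of laws satisfying (i)-(ii), and let
$$R_n=\inf_{\tilde\theta}\sup_{P\in\mathcal P}E|\tilde\theta-\theta|$$
be the minimax risk. Define
$$s=\min_{u}\left\{\max_\ell\frac{\alpha_\ell u_\ell}{d_\ell}+\max_\ell\frac{\beta_\ell u_\ell}{d_\ell}\right\},\tag{2}$$
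where the minimum is over $u\in[0,1]^m$ with $\sum_\ell u_\ell=1$.

**Remark 1.** (Comparison with the product condition) Minimizing the two terms of (2) separately gives the usual approximation exponents
$$\eta_1=\Big(\sum_\ell d_\ell/\alpha_\ell\Big)^{-1},\qquad\eta_2=\Big(\sum_\ell d_\ell/\beta_\ell\Big)^{-1}.$$
Thus $s\ge\eta_1+\eta_2$. For positive exponents each separate minimizer is unique, so equality holds exactly when $\alpha$ and $\beta$ are proportional. Table 1 gives examples.

Table 1. One treatment and ten covariates ($m=2$)

| $\alpha$ | $\beta$ | $\eta_1+\eta_2$ | $s$ |
|---|---|---|---|
| $(3,3)$ | $(3,3)$ | 0.55 | 0.55 |
| $(1,6)$ | $(3,1)$ | 0.47 | 0.68 |
| $(0,6)$ | $(1,0)$ | 0 | 0.60 |

### 2.2. Estimator

Fix an integer $p\ge0$. For $j\in\{0,1,\ldots\}^m$, a *cell of level $j$* is a product of dyadic cubes with side $2^{-j_\ell}$ in block $\ell$. There are $2^{|j|}$ such cells, where $|j|=\sum_\ell d_\ell j_\ell$. Let $V_j$ be the space of functions that, on each cell, are polynomials of total degree at most $p$ in each block. Let $\psi_j$ be a basis of $V_j$. Set
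$$j_0=\lceil\sqrt{\log n}\rceil,\qquad J=\lfloor\log_2n\rfloor-j_0,\qquad L=\lceil\log n\rceil,\qquad N=\lfloor n/L^2\rfloor,$$
and
$$\Lambda=\Big\{j:\sum_\ell d_\ell\max(j_\ell,j_0)\le J\Big\},\qquad
\gamma_j=\sum_{e\in\{0,1\}^m}(-1)^{e_1+\cdots+e_m}1\{j+e\in\Lambda\}.$$
Note that $\gamma_j=0$ unless $j\in\Lambda$ and all $j_\ell\ge j_0$.

Split the data into subsamples $S_0,\ldots,S_L$ of size $N$ and a main sample $S_*$ of size $n_*=n(1-o(1))$. For each subsample, let $\mathbb P_l$ denote the sample average, and let $\mathbb Q_l$ denote the average over all pairs $(T_i,X_{i'})$. Put $W=\omega(T)Y$.

First, compute the MOT estimator on each grid and combine the results. With $\hat H_j=\mathbb P_0[\psi_j\psi_j']$ and $\hat h_j=\mathbb Q_0\psi_j$, let
$$\hat r(z)=\sum_j\gamma_j\psi_j(z)'\hat H_j^{-1}\hat h_j,\qquad
\hat k(z,\tilde z)=\sum_j\gamma_j\psi_j(z)'\hat H_j^{-1}\psi_j(\tilde z).$$
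Second, fit residuals repeatedly on fresh subsamples. Starting from $\hat g_0=0$, let
$$\hat g_l(z)=\hat g_{l-1}(z)+\mathbb P_l\big[\hat k(z,Z)\{W-\hat g_{l-1}(Z)\}\big],\qquad l=1,\ldots,L.$$
Finally, let
$$\hat\theta=\mathbb Q_*\hat g_L+\mathbb P_*[\hat r(W-\hat g_L)].\tag{3}$$
We set $\hat\theta=0$ if $\Lambda$ or a subsample is empty, or if a required inverse does not exist. For inference, let $\hat\sigma^2$ be the sample variance over $i\in S_*$ of
$$\hat\varphi_i=\hat r(Z_i)\{W_i-\hat g_L(Z_i)\}+\frac1{n_*}\sum_{i'\in S_*}\{\hat g_L(T_i,X_{i'})+\hat g_L(T_{i'},X_i)\}.$$

**Remark 2.** (Weighting form) The estimator is linear in $W_1,\ldots,W_n$, with weights that depend only on $Z_1,\ldots,Z_n$. It requires no numerical optimization. It also does not use $\alpha$ or $\beta$, so the researcher need not know which function is smooth in which argument.

### 2.3. Theoretical properties

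For the upper bound we add one condition.

**Assumption.**

- **(iii):** At most one of $\alpha_1,\ldots,\alpha_m$ is zero, and $p+1\ge\max_\ell\max(\alpha_\ell,\beta_\ell)$.

The nonparametric efficient influence function for $\theta$ is
$$\varphi=\omega(T)r_0(Z)\{Y-\mu(Z)\}+\omega(T)m_0(T)+\int\omega(t)\mu(t,X)f_T(t)dt-2\theta .$$

**Theorem 1.** *(Convergence rate and efficiency) Suppose that Assumptions (i)-(iii) hold and $s>0$. Then*
$$\sup_{P\in\mathcal P}E\min\{|\hat\theta-\theta|,1\}\le Cn^{-1/2}+n^{-s+o(1)},\tag{4}$$
*and $R_n$ satisfies a bound of the same form. If $s>1/2$, the following also hold.*

*(a) For each $P\in\mathcal P$,*
$$\sqrt n(\hat\theta-\theta)=\frac1{\sqrt n}\sum_{i=1}^n\varphi(Y_i,Z_i)+o_p(1).$$
*This expansion is uniform over $\mathcal P$ if all exponents are positive.*

*(b) The statistic $\sqrt n(\hat\theta-\theta)/\hat\sigma$ converges in distribution to $N(0,1)$ uniformly over the laws in $\mathcal P$ with $\mathrm{Var}(Y|Z)\ge1/B$.*

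The next result shows that the condition on $s$ is sharp. Let $\bar s=\min_\ell(\alpha_\ell+\beta_\ell)/d_\ell$, and note that $s\le\bar s$.

**Theorem 2.** *(Lower bounds) For any $\alpha,\beta\in[0,\infty)^m$, there is $c_0>0$ such that*
$$R_n\ge c_0n^{-\min\{1/2,\;2s/(1+2s)\}}.\tag{5}$$
*This holds even if $f_T$ and $f_X$ are known to be uniform. With unknown marginals, we also have*
$$R_n\ge n^{-\bar s-o(1)}.\tag{6}$$

Under (iii), therefore, $R_n\asymp n^{-1/2}$ if $s>1/2$, while $\sqrt nR_n$ diverges polynomially if $s<1/2$. Moreover, $R_n\to0$ exactly when $\alpha_\ell+\beta_\ell>0$ for every $\ell$. In this sense double robustness operates block by block: each block needs regularity from one of the two functions, and different blocks may rely on different functions.

**Remark 3.** (No smoothness of the ratio) If $\alpha=0$ and $s>0$, replace $\Lambda$ by the box $\{j:j_\ell\le Js/\beta_\ell\text{ for all }\ell\}$. Only one $\gamma_j$ is then nonzero. Lemma 2 below holds with $P$ in place of the auxiliary measure $P^\circ$, and the sum in Lemma 1 is again at most $n^{-s+o(1)}$. Hence Theorem 1 holds for this estimator, which depends on $\beta$. For $m=2$ the threshold is thus established for all exponents.

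**Remark 4.** (Limitations) At $s=1/2$ we obtain only $R_n=n^{-1/2+o(1)}$. For $0<s<1/2$, our bounds give the exact exponent when $s=\bar s$ and leave a gap otherwise. The tuning sequences are chosen for the asymptotic argument, and we make no claim about performance in small samples.

## 3. Applications to causal inference

### 3.1. Marginal structural models

Let $v(t)$ be a vector of linearly independent polynomials, and let
$$\tau_0=\arg\min_\tau\int\{m_0(t)-v(t)'\tau\}^2f_T(t)dt.$$
Under unconfoundedness this is the parameter of MOT for the quadratic loss and a polynomial link. Write $\hat\theta(v)$ for the vector obtained by taking each component of $v$ as $\omega$ in (3), and define
$$\hat\tau=\Big\{\frac1n\sum_{i=1}^nv(T_i)v(T_i)'\Big\}^{-1}\hat\theta(v).$$

**Proposition 1.** *Suppose that Assumptions (i)-(iii) hold. If $s>1/2$, then for each $P\in\mathcal P$,*
$$\sqrt n(\hat\tau-\tau_0)\xrightarrow{d}N(0,\Sigma^{-1}E[\xi\xi']\Sigma^{-1}),$$
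*where $\Sigma=E[v(T)v(T)']$ and*
$$\xi=v(T)r_0(Z)\{Y-\mu(Z)\}+v(T)\{m_0(T)-v(T)'\tau_0\}+\int v(t)\{\mu(t,X)-v(t)'\tau_0\}f_T(t)dt.$$
*If $s<1/2$, no nonzero linear combination of the components of $\tau_0$ is root-$n$ estimable uniformly over $\mathcal P$.*

The limiting variance is the efficiency bound of Ai *et al.* (2021). For this parameter and model, the requirement $\eta_1+\eta_2>1$ is thus replaced by a condition that is necessary apart from its boundary.

### 3.2. Effects without estimable nuisance functions

**Proposition 2.** *Consider the model given by Assumptions (i)-(ii) with $m=2$, $\alpha=(0,a)$ and $\beta=(b,0)$, where $a,b>0$. The minimax $L^2$ risks for $r_0$ and for $\mu$ are bounded away from zero in $n$. Nevertheless,*
$$R_n=n^{-\min\{1/2,\;a/d_2,\;b/d_1\}+o(1)}.$$
*If $a>d_2/2$, $b>d_1/2$ and $p+1\ge\max(a,b)$, then $R_n\asymp n^{-1/2}$ and conclusions (a) and (b) of Theorem 1 hold. The same statements hold for $\alpha=(a,0)$ and $\beta=(0,b)$, with $d_1$ and $d_2$ interchanged.*

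In the first model, the response is smooth in the dose and arbitrarily heterogeneous across covariate values. Selection is smooth in the covariates and may depend on the dose arbitrarily. Theorem 1(b) gives uniformly valid confidence intervals of length $O_p(n^{-1/2})$, although every estimator of either nuisance function has nonvanishing worst-case error.

## Appendix A. Mathematical appendix

Throughout, $n$ is large. The constants in $\lesssim$ and $O(\cdot)$ depend only on $B,p,\omega$, the dimensions and the exponents. We write $\varepsilon_n$ for a deterministic quantity of the form $C\exp(-\sqrt{\log n}/C)$, where $C$ may change between occurrences. Such quantities absorb fixed powers of $\log n$. In particular, $2^J/N\le\varepsilon_n$.

Let $M$ and $Q$ be the measures with densities $\prod_\ell f_\ell$ and $f_Tf_X$. We write $Pv$ and $Qv$ for integrals. The densities of the law of $Z$ and of $Q$ with respect to $M$ are
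$$c=1/\rho,\qquad q(x)=\int c(t,x)f_1(t)dt.$$
Both take values in $[1/B,B]$ and belong to $C^\alpha(C)$, and $r_0=q/c$. The $L^2$ norms under $P$, $Q$ and $M$ are therefore equivalent for functions of $z$.

Let $G=\omega\mu$, so that $G\in C^\beta(C)$ and $\theta=QG$. Let $V=\sum_{j\in\Lambda}V_j$, and let $w$ and $g$ be the $L^2(P)$ projections of $r_0$ and $G$ onto $V$. Their $L^2$ norms are bounded, and
$$P[wv]=Qv,\qquad P[gv]=P[Wv]\qquad\text{for all }v\in V.\tag{7}$$

### A.1. Bias of the projected ratio

**Lemma 1.** *Suppose that (i)-(ii) hold and all exponents are at most $p+1$. For any finite, nonempty, downward closed index set $\Lambda$,*
$$|P[wG]-\theta|\lesssim\sum_{j\notin\Lambda}2^{-\max_\ell\alpha_\ell j_\ell-\max_\ell\beta_\ell j_\ell}.$$
*For the set $\Lambda$ of Section 2.2 and $s>0$, the right side is at most $n^{-s+o(1)}$.*

*Proof.* In this proof, norms and inner products are those of $L^2(M)$. Let $\Pi_k^\ell$ be the orthogonal projection onto functions that, for each value of the other blocks, are polynomials of degree at most $p$ in $z_\ell$ on every dyadic cube of side $2^{-k}$. Set $\Pi^\ell_{-1}=0$.

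Because $M$ is a product measure, projections for different blocks commute. Hence
$$\Delta_j=\prod_\ell(\Pi^\ell_{j_\ell}-\Pi^\ell_{j_\ell-1})$$
are mutually orthogonal projections that sum to the identity. The space $V$ is the sum of their ranges over $j\in\Lambda$. In particular, each $\Pi_k^\ell$ maps $V$ into $V$. By (7), $cw-q$ is orthogonal to $V$.

We first show that, for every $\ell$ and $k\ge0$,
$$\|(I-\Pi^\ell_k)(cw-q)\|\lesssim2^{-k\alpha_\ell}.\tag{8}$$
This is immediate if $\alpha_\ell=0$. Otherwise write $a=\alpha_\ell$, $a_*=\min(a,1)$ and $\Pi_k=\Pi_k^\ell$. We claim that, for $0\le i\le k$ and $v$ in the range of $\Pi_i$,
$$\|(I-\Pi_k)(cv)\|\lesssim2^{-(k-i)a-ia_*}\|v\|.\tag{9}$$

To see this, fix the other blocks, a dyadic cube $U$ of side $2^{-i}$, and a dyadic subcube $U'$ of side $2^{-k}$. Put $A=\sup_U|v|$. Expand into homogeneous polynomials about the center of $U'$:
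$$c=\sum_{0\le\nu<a}c_\nu+O(2^{-ka}),\qquad v=\sum_{0\le\nu'\le p}v_{\nu'}.$$
On $U'$ we have $|c_\nu|\lesssim2^{-k\nu}$ and $|v_{\nu'}|\lesssim A2^{-(k-i)\nu'}$. The products $c_\nu v_{\nu'}$ with $\nu+\nu'\le p$ sum to a polynomial of degree at most $p$. Every other product has $\nu\ge1$ and $\nu+\nu'\ge p+1\ge a$, so
$$|c_\nu v_{\nu'}|\lesssim A2^{-i\nu}2^{-(k-i)(\nu+\nu')}\le A2^{-i}2^{-(k-i)a}.$$
The Taylor remainder contributes $O(A2^{-ia}2^{-(k-i)a})$. Equivalence of norms on polynomials gives $A^2\,\mathrm{vol}(U)\lesssim\int_Uv^2f_\ell$. Summing squared errors over the cubes and integrating over the other blocks proves (9).

Now define
$$e_k=\|(I-\Pi_k)w\|,\qquad b_k=\|(I-\Pi_k)(c\,\Pi_kw-q)\|.$$
The function $v=(I-\Pi_k)w$ belongs to $V$, so $\langle v,cw-q\rangle=0$. Therefore
$$B^{-1}e_k^2\le\langle v,cv\rangle=-\langle v,c\,\Pi_kw-q\rangle\le e_kb_k.$$
Apply (9) to each $(\Pi_i-\Pi_{i-1})w$, whose norm is at most $e_{i-1}$, and apply Taylor's theorem to $q$. This gives
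$$2^{ka}e_k\lesssim2^{ka}b_k\lesssim1+\sum_{i=0}^k2^{-ia_*}\,2^{(i-1)a}e_{i-1}.$$
We have $e_{-1}=\|w\|\lesssim1$ and $\sum_i2^{-ia_*}<\infty$. The discrete Gronwall inequality thus bounds $2^{ka}e_k$, and then $2^{ka}b_k$, uniformly in $k$. The left side of (8) is at most $b_k+Be_k$, which proves (8).

For each $\ell$, we have $\Delta_j=\Delta_j(I-\Pi^\ell_{j_\ell-1})$. So (8), and Taylor's theorem for $G$, yield
$$\|\Delta_j(cw-q)\|\lesssim2^{-\max_\ell\alpha_\ell j_\ell},\qquad\|\Delta_jG\|\lesssim2^{-\max_\ell\beta_\ell j_\ell}.$$
The first assertion follows from
$$P[wG]-\theta=\langle cw-q,G\rangle=\sum_{j\notin\Lambda}\langle\Delta_j(cw-q),\Delta_jG\rangle.$$

By (2), the $j$-th term of the bound is at most $2^{-s|j|}$. For the set of Section 2.2, $j\notin\Lambda$ implies
$$|j|>J-j_0\sum_\ell d_\ell=(1-o(1))\log_2n.$$
At most $(k+1)^m$ indices have $|j|=k$, so the second assertion follows. $\square$

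### A.2. The combined kernel

From now on, $\|\cdot\|$ is the $L^2(P)$ norm. Define the operator
$$\mathcal Kv(z)=\int\hat k(z,\tilde z)v(\tilde z)dP(\tilde z).$$
It is self-adjoint on $L^2(P)$, and its range lies in $V$.

**Lemma 2.** *Under (i)-(iii), $\|w\|_\infty\lesssim1$ and $\|g\|_\infty\lesssim L^m$. Moreover, the following hold on an event $\mathcal E$ that depends only on $S_0$ and has probability at least $1-1/n$.*

*(a) In both the $L^2(P)$ and supremum norms, $\mathcal K$ has operator norm $O(L^m)$, and the restriction of $I-\mathcal K$ to $V$ has operator norm at most $\varepsilon_n$.*

*(b) $\sup_{\tilde z}\int\hat k(z,\tilde z)^2dP(z)\le N\varepsilon_n$.*

*(c) $\|\hat r-w\|_\infty\le\varepsilon_n$.*

*Proof.* The estimator does not depend on the choice of bases. Take $\psi_j$ to consist of tensor product polynomials that are Lebesgue orthonormal on each cell. Each cell carries a bounded number of basis functions, and they are $O(2^{|j|/2})$. The population Gram matrices are block diagonal, with eigenvalues bounded above and away from zero.

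Each entry in a diagonal block of $\hat H_j$ is an average of $N$ variables whose absolute values and variances are $O(2^J)$. Each entry of $2^{|j|/2}\hat h_j$ is a product of two such averages, one in $T$ and one in $X$, each with mean $O(1)$. There are $O(L^m2^J)$ entries in total. Bernstein's inequality and a union bound give an event $\mathcal E$ of the required probability on which, entrywise and for all $j\in\Lambda$,
$$|\hat H_j-P[\psi_j\psi_j']|\le\varepsilon_n,\qquad2^{|j|/2}|\hat h_j-Q\psi_j|\le\varepsilon_n.\tag{10}$$

By (iii), there is a block $\ell^\circ$ such that $\alpha_\ell>0$ for all $\ell\ne\ell^\circ$. Define $c^\circ$ and $q^\circ$ from $c$ and $q$ by moving each argument $z_\ell$, $\ell\ne\ell^\circ$, to the center of its dyadic cube of side $2^{-j_0}$. Then
$$\|c-c^\circ\|_\infty+\|q-q^\circ\|_\infty\le\varepsilon_n.\tag{11}$$
Let $dP^\circ=c^\circ dM$. On each *coarse cell*, meaning a cell of level $(j_0,\ldots,j_0)$, the function $c^\circ$ depends only on $z_{\ell^\circ}$. So $P^\circ$ is a product measure there.

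Let $\mathcal K_j^\circ$ be the $L^2(P^\circ)$ projection onto $V_j$. Consider only indices whose components are all at least $j_0$. On each coarse cell, $\mathcal K_j^\circ$ is a tensor product of nested projections. As in Lemma 1, we can write $\mathcal K_j^\circ=\sum_{i\le j}\Delta_i^\circ$ with mutually orthogonal projections $\Delta_i^\circ$, now starting from level $j_0$. By telescoping, $\sum_{j\ge i}\gamma_j=1\{i\in\Lambda\}$. Hence
$$\mathcal K^\circ:=\sum_j\gamma_j\mathcal K_j^\circ=\sum_{i\in\Lambda}\Delta_i^\circ$$
is exactly the $L^2(P^\circ)$ projection onto $V$.

Consider the kernels, with respect to $M$, of $\mathcal K_j^\circ$ and of $v\mapsto\psi_j'\hat H_j^{-1}P[\psi_jv]$. Both vanish unless their two arguments lie in the same cell of level $j$. Both are $O(2^{|j|})$, and by (10)-(11) they differ by at most $\varepsilon_n2^{|j|}$. In either norm, the two operators therefore have norm $O(1)$, and their difference has norm at most $\varepsilon_n$.

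Since $\sum_j|\gamma_j|\lesssim L^m$, the operators $\mathcal K$ and $\mathcal K^\circ$ have norm $O(L^m)$ and differ by at most $\varepsilon_n$. This proves (a). The same kernel bounds show that the integral in (b) is $O(L^{2m}2^J)$, which proves (b).

Next, (7) says that $\mathcal K^\circ\{(cw-q)/c^\circ\}=0$, or
$$w=\mathcal K^\circ(q^\circ/c^\circ)+\mathcal K^\circ\{(q-q^\circ)/c^\circ\}+\mathcal K^\circ\{(1-c/c^\circ)w\}.$$
On each coarse cell, $q^\circ/c^\circ$ depends only on $z_{\ell^\circ}$. It is annihilated by $\Delta_i^\circ$ unless $i_\ell=j_0$ for all $\ell\ne\ell^\circ$. Consequently, $\mathcal K^\circ(q^\circ/c^\circ)=\mathcal K_j^\circ(q^\circ/c^\circ)$ for a single index $j$, and this function is $O(1)$. By (11),
$$\|w\|_\infty\le C+\varepsilon_n\|w\|_\infty,$$
so $\|w\|_\infty\lesssim1$. In the same way, the identity
$$g=\mathcal K^\circ(cG/c^\circ)+\mathcal K^\circ\{(1-c/c^\circ)g\}$$
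gives $\|g\|_\infty\lesssim L^m$.

Finally, $Q\psi_j=P[w\psi_j]$ by (7). So (10) implies $\|\hat r-\mathcal Kw\|_\infty\le\varepsilon_n$, and (c) follows from (a). $\square$

### A.3. Proof of Theorem 1

Condition on a value of $S_0$ in $\mathcal E$. All bounds below are uniform in this value and in $P\in\mathcal P$. Put $\mathcal A=I-\mathcal K$ and
$$\zeta_l(z)=(\mathbb P_l-P)\big[\hat k(z,Z)\{W-\hat g_{l-1}(Z)\}\big].$$
Since $\mathcal KG=\mathcal Kg$ by (7), we have
$$g-\hat g_l=\mathcal A(g-\hat g_{l-1})-\zeta_l.\tag{12}$$
The subsample $S_l$ is independent of $\hat g_{l-1}$. Lemma 2(b) therefore gives $E\|\zeta_l\|^2\le\varepsilon_nE\|W-\hat g_{l-1}\|^2$. As $g-\hat g_{l-1}\in V$, Lemma 2(a) then yields
$$E\|g-\hat g_l\|^2\le\varepsilon_n\big(1+E\|g-\hat g_{l-1}\|^2\big).$$
Induction from $\|g-\hat g_0\|\lesssim1$ shows that
$$\max_{1\le l\le L}E\|g-\hat g_l\|^2\le\varepsilon_n,\qquad\max_{0\le l\le L}E\|W-\hat g_l\|^2\lesssim1.\tag{13}$$

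We first study the population counterpart of (3). Let $e=\hat r-w\in V$. By (7),
$$Q\hat g_L+P[\hat r(W-\hat g_L)]=P[wG]+P[e(g-\hat g_L)].\tag{14}$$
Iterating (12) and using the symmetry of $\hat k$, we obtain
$$P[e(g-\hat g_L)]=P[g\,\mathcal A^Le]-\sum_{l=1}^L(\mathbb P_l-P)\big[(\mathcal K\mathcal A^{L-l}e)(W-\hat g_{l-1})\big].$$
The first term is $O(\varepsilon_n^L)=O(1/n)$. Each function $\mathcal K\mathcal A^{L-l}e$ depends on the data only through $S_0$, and its supremum norm is at most $\varepsilon_n$ by Lemma 2. By (13), each summand thus has second moment at most $\varepsilon_n/N$. Hence
$$E|P[e(g-\hat g_L)]|\le\varepsilon_nn^{-1/2}.\tag{15}$$

We next treat the main sample. For a function $v$, define
$$\bar v(Z)=\int v(T,x)f_X(x)dx+\int v(t,X)f_T(t)dt.$$
Hoeffding's decomposition gives
$$E|(\mathbb Q_*-Q)v-(\mathbb P_*-P)\bar v|\lesssim\|v\|/n$$
for every fixed $v$. Indeed, the remainder consists of a degenerate second-order U-statistic and $n_*$ diagonal terms with weight $n_*^{-2}$.

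Let $\varphi_n=w(W-g)+\bar g$. Lemma 2 gives $\|\varphi_n\|\lesssim1$ and $\|\varphi_n\|_\infty\lesssim L^m$. Together with (13), it also gives
$$E\big\|\hat r(W-\hat g_L)+\overline{\hat g_L}-\varphi_n\big\|^2\le\varepsilon_n.\tag{16}$$
The main sample is independent of $\hat r$ and $\hat g_L$. Combining (14)-(16), we conclude that
$$\hat\theta-\theta=(\mathbb P_*-P)\varphi_n+\{P[wG]-\theta\}+\mathrm{Rem}_n,\qquad E|\mathrm{Rem}_n|\le\varepsilon_nn^{-1/2}.\tag{17}$$
Lemma 1 and $\Pr(\mathcal E^c)\le1/n$ prove (4). Truncating $\hat\theta$ at $\pm B\|\omega\|_\infty$ gives the bound on $R_n$.

Now let $s>1/2$. The last two terms in (17) are then $o_p(n^{-1/2})$ uniformly over $\mathcal P$.

For (a), note that $V$ contains all step functions on the coarse cells, whose diameters tend to zero. Thus $w\to r_0$ and $g\to G$ in $L^2(P)$ for each $P$. The convergence is uniform if all exponents are positive. Since $w$, $W$ and $G$ are uniformly bounded, $\varphi_n\to\varphi+2\theta$ in $L^2(P)$. Replacing $\mathbb P_*$ by the full sample average changes the leading term by a variable with variance $O(1/n_*-1/n)=o(1/n)$. This proves (a).

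For (b), we have $\mathrm{Var}(\varphi_n)\ge P[w^2\omega^2]/B$. The function $\omega^2$ is uniformly approximated by elements of $V$, so (7) gives $P[w\omega^2]=Q\omega^2+o(1)$. By the Cauchy-Schwarz inequality, $\mathrm{Var}(\varphi_n)$ is then bounded away from zero.

Since $\|\varphi_n\|_\infty\lesssim L^m$, the Berry-Esseen theorem gives uniform asymptotic normality of the standardized leading term. Chebyshev's inequality gives uniform consistency of the sample variance of $\varphi_n$. Finally, (16) and a second moment bound for the averages in $\hat\varphi_i$ yield
$$E\{\hat\varphi_i-\varphi_n(Y_i,Z_i)\}^2\le\varepsilon_n+O(1/n).$$
Hence $\hat\sigma^2-\mathrm{Var}(\varphi_n)=o_p(1)$ uniformly, and (b) follows. $\square$

### A.4. Proof of Theorem 2

The proof of (5) adapts the mixture method of Robins *et al.* (2009). The proof of (6) uses moment matching (Lepski, Nemirovski and Spokoiny, 1999), which Aronow and Lopatto (2026) apply to rough design densities in variance estimation.

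**A family of laws.** Given positive integers $k_1,\ldots,k_m$, cut block $\ell$ into cubes of side $1/k_\ell$. This produces $K=\prod_\ell k_\ell^{d_\ell}$ cells.

For each block, fix a nonzero smooth function that is bounded by one, integrates to zero, and has compact support in the interior of the lower half of the unit cube. Halves are defined by the first coordinate of the block. Let $\chi_i$ be the product of these functions after their arguments are rescaled to cell $i$. Then
$$\sum_i\int\omega^2\chi_i^2\,dz\gtrsim1.\tag{18}$$
Indeed, the sum depends only on $k_1$, is positive for each $k_1$, and has a positive limit as $k_1\to\infty$.

For a small constant $\kappa>0$, put
$$\delta_1=\kappa\min_\ell k_\ell^{-\alpha_\ell},\qquad\delta_2=\kappa\min_\ell k_\ell^{-\beta_\ell}.$$
We require in particular that $\kappa(1+\|\omega\|_\infty)\le1/4$.

Give cell $i$ parameters $\lambda_i,\sigma_i\in\{-1,1\}$ and $F_i\in[1/2,3/2]$. We use two configurations.

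- In the first, all $F_i=1$ and $F\equiv1$.
- In the second, only one block $\ell$ is cut. The function $F(z)$ equals $F_i$ on the lower half of the $i$-th cube of that block and $2-F_i$ on its upper half.

Let $Y\in\{-1,1\}$. With respect to Lebesgue measure times the uniform law on $\{-1,1\}$, give $(Z,Y)$ the density
$$F(z)+\lambda_i\chi_i(z)\{\delta_1+\sigma_i\delta_2\omega(t)y\}\qquad\text{on cell }i.\tag{19}$$
Every cell has probability $1/K$. Integrating over any one block removes $\chi_i$, so $f_Tf_X=\prod_\ell f_\ell=F$. On cell $i$,
$$\rho=\frac{F_i}{F_i+\delta_1\lambda_i\chi_i},\qquad\mu=\frac{\sigma_i\delta_2\omega\lambda_i\chi_i}{F_i+\delta_1\lambda_i\chi_i}.$$
The functions $\rho-1$ and $\mu$ vanish near the cell boundaries. Their derivatives of order $\nu$ in block $\ell$ are $O(\delta_1k_\ell^\nu)$ and $O(\delta_2k_\ell^\nu)$, respectively. Thus all these laws belong to $\mathcal P$ when $\kappa$ is small enough. Using $\int\omega^2\chi_i\,dz=0$, we find
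$$\theta=-\delta_1\delta_2\sum_i\sigma_i\int\frac{\omega^2\chi_i^2}{F_i+\delta_1\lambda_i\chi_i}\,dz.\tag{20}$$

**Proof of (5).** The bound $R_n\gtrsim n^{-1/2}$ follows from the usual two-point argument, with $Z$ uniform and $\mu=\pm\kappa\omega/\sqrt n$. We may therefore assume $s\le1/2$.

Use the first configuration, in which $f_T$ and $f_X$ are uniform. Draw the $\lambda_i$ as independent uniform signs. Set all $\sigma_i=1$ under one prior and all $\sigma_i=-1$ under the other. By (18) and (20), the two sets of values of $\theta$ are separated by a constant multiple of $\delta_1\delta_2$.

The cell labels of the observations have the same law under both priors. Given these labels, different cells are independent. For a cell containing $\nu$ observations, the mixture density relative to the uniform law is
$$\pi_\pm=\frac12\sum_{\lambda=\pm1}\prod_{h=1}^\nu\big[1+\lambda\chi_i(z_h)\{\delta_1\pm\delta_2\omega(t_h)y_h\}\big]\ge2^{-\nu}.$$
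Averaging over $\lambda$ removes the monomials of odd total degree in $(\delta_1,\delta_2)$. The difference $\pi_+-\pi_-$ retains only monomials that are odd in $\delta_2$, and hence also odd in $\delta_1$. It follows that
$$|\pi_+-\pi_-|\lesssim3^\nu\delta_1\delta_2\,1\{\nu\ge2\}.$$

A given cell contains $\nu$ observations with probability at most $(n/K)^\nu/\nu!$. Squared Hellinger distance is subadditive over independent components. For $K\ge n$, the squared Hellinger distance between the two mixtures is therefore at most a constant times
$$K\delta_1^2\delta_2^2\sum_{\nu\ge2}\frac{(18n/K)^\nu}{\nu!}\lesssim\frac{n^2\delta_1^2\delta_2^2}{K}.$$

Let $u$ attain the minimum in (2). Take $K_0=n^{2/(1+2s)}\ge n$ and $k_\ell=\lceil K_0^{u_\ell/d_\ell}\rceil$. Then $K\ge K_0$ and $\delta_1\delta_2\asymp\kappa^2K_0^{-s}$, so the last display is $O(\kappa^4)$. For small $\kappa$, the total variation distance is at most $1/2$. Le Cam's testing bound gives $R_n\gtrsim K_0^{-s}$, which is (5).

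**Proof of (6).** Fix a block $\ell$ and an integer $D\ge1$. Use the second configuration with $k_\ell=\lceil n^{(1+2/D)/d_\ell}\rceil$. Draw independent uniform signs $\lambda_i$ and independent variables $b_i\sim\mathrm{Binomial}(D,1/2)$. Define the two priors by
$$F_i=\frac12+\frac{b_i}{D},\qquad\sigma_i=\pm(-1)^{b_i}.$$

The density (19) is affine in $(F_i,\sigma_i)$. In a product of at most $D$ such factors, every term that is odd in $\sigma_i$ has degree less than $D$ in $F_i$. Such terms have expectation zero, because $E[(-1)^{b_i}F_i^h]=0$ for $0\le h<D$. The two mixtures thus coincide unless some cell contains more than $D$ observations. Their total variation distance is at most $n^{D+1}/K^D\le1/n$.

For $|x|\le1/4$, the finite difference formula for the reciprocal function gives
$$E\frac{(-1)^{b_i}}{F_i+x}=\frac{D!\,(2D)^{-D}}{\prod_{h=0}^D(x+1/2+h/D)},$$
which is bounded below by a positive constant depending on $D$. By (18) and (20), the two prior means of $\theta$ differ by at least $c_D\delta_1\delta_2$ for some $c_D>0$.

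Also, $|\theta|\le C\delta_1\delta_2$ on both supports. We may truncate any estimator to this range, and its expectations under the two mixtures then differ by $O(\delta_1\delta_2/n)$. For large $n$, therefore,
$$R_n\ge\frac{c_D}{4}\delta_1\delta_2\ge c_D'\,n^{-(1+2/D)(\alpha_\ell+\beta_\ell)/d_\ell}.$$
Since $\ell$ and $D$ are arbitrary, (6) follows. $\square$

### A.5. Proof of Proposition 1

We have $\tau_0=\Sigma^{-1}\theta(v)$, where $\theta(v)$ is defined componentwise by (1). Let $\varphi_v$ be the corresponding vector of influence functions. By Theorem 1(a) and the delta method, $\hat\tau$ has influence function
$$\Sigma^{-1}\{\varphi_v-(v(T)v(T)'-\Sigma)\tau_0\}=\Sigma^{-1}\xi.$$
This proves the first assertion.

When $f_T$ is uniform, $\Sigma$ is a fixed matrix. For a nonzero vector $e$, the parameter $e'\tau_0$ then equals (1) with the nonzero polynomial $\omega=e'\Sigma^{-1}v$. The second assertion follows from (5). $\square$

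### A.6. Proof of Proposition 2

Here the objective in (2) is $au_2/d_2+bu_1/d_1$. Thus $s=\bar s=\min(a/d_2,b/d_1)$, and the statements about $\theta$ follow from Theorems 1 and 2.

For $r_0$, use (19) with $F\equiv1$, all $\sigma_i=1$, independent uniform signs $\lambda_i$, and $(k_1,k_2)=(2n,1)$. Since $\alpha_1=0$, we have $\delta_1=\kappa$. Each cell is empty with probability at least $1/2$, and its sign is then uniform given the data. On such a cell, any estimator has posterior expected absolute error at least half the difference between the two possible values of $r_0$. The Bayes $L^1$ risk is therefore at least a constant times $\sum_i\int|\chi_i|$, which does not depend on $n$.

For $\mu$, take $(k_1,k_2)=(1,2n)$, so that $\delta_2=\kappa$. The same argument bounds the Bayes $L^1$ risk below by a constant times $\sum_i\int|\omega\chi_i|$, which is again positive and free of $n$. The $L^2$ risks dominate the $L^1$ risks. For the reversed model, interchange the two choices of $(k_1,k_2)$. $\square$

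## References

[1] Ai, C., Linton, O., Motegi, K. and Z. Zhang (2021) A unified framework for efficient estimation of general treatment models, *Quantitative Economics*, 12, 779-816.

[2] Aronow, P. M. and P. Lopatto (2026) Nearly-minimax variance estimation under rough random design, arXiv:2607.13170.

[3] Balakrishnan, S., Kennedy, E. H. and L. Wasserman (2023) The fundamental limits of structure-agnostic functional estimation, arXiv:2305.04116.

[4] Bonvini, M. and E. H. Kennedy (2022) Fast convergence rates for dose-response estimation, arXiv:2207.11825, revised 2026.

[5] Graham, B. S. and C. C. de X. Pinto (2022) Semiparametrically efficient estimation of the average linear regression function, *Journal of Econometrics*, 226, 115-138.

[6] Griebel, M., Schneider, M. and C. Zenger (1992) A combination technique for the solution of sparse grid problems, in *Iterative Methods in Linear Algebra*, 263-281, North-Holland.

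[7] Kanamori, T., Hido, S. and M. Sugiyama (2009) A least-squares approach to direct importance estimation, *Journal of Machine Learning Research*, 10, 1391-1445.

[8] Lepski, O., Nemirovski, A. and V. Spokoiny (1999) On estimation of the $L_r$ norm of a regression function, *Probability Theory and Related Fields*, 113, 221-253.

[9] Liu, L., Mukherjee, R., Newey, W. K. and J. M. Robins (2017) Semiparametric efficient empirical higher order influence function estimators, arXiv:1705.07577.

[10] Matsushita, Y., Otsu, T. and K. Takahata (2023) Estimating density ratio of marginals to joint: Applications to causal inference, *Journal of Business & Economic Statistics*, 41.

[11] Murat, F. (1978) Compacité par compensation, *Annali della Scuola Normale Superiore di Pisa*, 5, 489-507.

[12] Newey, W. K. and J. M. Robins (2018) Cross-fitting and fast remainder rates for semiparametric estimation, arXiv:1801.09138.

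[13] Robins, J., Li, L., Tchetgen Tchetgen, E. and A. van der Vaart (2008) Higher order influence functions and minimax estimation of nonlinear functionals, in *Probability and Statistics: Essays in Honor of David A. Freedman*, 335-421, IMS.

[14] Robins, J., Tchetgen Tchetgen, E., Li, L. and A. van der Vaart (2009) Semiparametric minimax rates, *Electronic Journal of Statistics*, 3, 1305-1321.

[15] van der Laan, M. J. and S. Gruber (2010) Collaborative double robust targeted maximum likelihood estimation, *International Journal of Biostatistics*, 6, Article 17.

[16] Vapnik, V. N. (1998) *Statistical Learning Theory*, Wiley.

[17] Zhang, Y., Liu, L. and Z. Zhang (2026) Higher-order debiased estimators for general treatment models, arXiv:2606.01706.
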